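# Critical Guard Speeds for the Escape of a Dubins Car from Circular and Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a guard on the boundary of a region must run to meet a Dubins car (speed $v$, turn rate at most $\omega$) wherever it exits, when the guard takes position after seeing the car's initial pose. For a bounded convex region in any dimension $n\ge2$ whose largest radius of curvature $\rho$ is at most the turning radius $v/\omega$, we show that the critical speed is exactly $\omega\rho$, however fast the car is. For a disc of radius $\rho$, the problem is the Lady in the Lake game with a turn-limited boat. We find its critical speed exactly whenever $\omega\rho/v\le4.016\ldots$, a range in which three different formulas occur. For larger turn rates, we give explicit bounds less than 4% apart and the sharp first-order correction to the classical speed ratio $4.603\ldots$.

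## 1. Introduction

Boats, cars and fixed-wing aircraft cannot change heading at once. This limits how quickly they can leave a region, and it also lets an opponent predict where they will leave it. Molloy and Shames (2022) settled the first matter for the vehicle of Dubins (1957) in a disc (see also Weintraub et al., 2024). They proposed non-circular regions, and games in which the region moves to hinder escape, as the next problems. We take up the second matter, for both circular and non-circular regions: how fast must a guard on the boundary be to prevent escape?

For an escaper that turns instantaneously in a disc, this is the Lady in the Lake problem, posed by Guy in 1961 and popularized by Gardner. It was treated as a differential game by Breakwell (1977), Başar and Olsder (1982), and Von Moll and Pachter (2024). The guard must be $W_\infty=4.603\ldots$ times as fast as the escaper. Abel et al. (2020) give the history, prove this threshold, and also solve the equilateral triangle and the square. None of these works limits the escaper's turn rate.

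Recent work on escape by a Dubins car concerns detection regions carried by pursuers (Braun et al., 2025, 2026), where the opponent delays the exit but cannot block it. Mora et al. (2023) study a slow boundary guard with a positive capture radius. Exarchos et al. (2015) show that, in the open plane, a slow agile pursuer can intercept a faster Dubins car from certain positions. We know of no earlier determination of the critical speed of a boundary guard against a Dubins car.

Our contribution has two parts. Write $w^*$ for the critical speed, $\rho$ for the largest radius of curvature of the boundary, and $\lambda=\omega\rho/v$.

1. For a bounded convex region, a guard slower than the car can succeed if and only if $\lambda<1$. Moreover, $w^*=\omega\rho$ whenever $\lambda\le1$ (Theorem 3).
2. For the disc, we find $w^*$ exactly for all $\lambda\le4.016\ldots$, with explicit strategies for both players. For larger $\lambda$ we do not find the exact value. We locate it within 4% and prove that $w^*/v=W_\infty-C_1/\lambda+O(\lambda^{-6/5})$, with an explicit $C_1\approx7.41$ (Theorem 12).

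Section 2 defines the game. Section 3 treats convex regions and Section 4 treats the disc. Sections 5 and 6 describe the geometry and give numerical values, and Section 7 concludes.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. The car's *pose* consists of its position $x$ and its Lipschitz heading $e$, which satisfy
$$\dot x=ve,\qquad |e|=1,\qquad|\dot e|\le\omega,\qquad x(0)\in\Omega,$$
where $v,\omega>0$. Let $T\le\infty$ be the first time at which $x\in\partial\Omega$. A guard of speed $w$ follows a $w$-Lipschitz path $g$ in $\partial\Omega$.

A *guard strategy* assigns a guard path to each car path, so that $g$ on $[0,t]$ depends only on $(x,e)$ on $[0,t]$. In particular, the guard chooses its starting point after seeing the initial pose, which is the order of play in Abel et al. (2020). The strategy *defends* $\Omega$ if $g(T)=x(T)$ for every car path with $T<\infty$. The *critical speed* $w^*$ is the infimum of the speeds at which $\Omega$ can be defended.

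Let $\rho\in(0,\infty]$ be the least number such that
$$|y-x|^2\le2\rho\,\langle y-x,\nu\rangle\tag{1}$$
for all $x\in\Omega$, all $y\in\partial\Omega$, and all outer unit normals $\nu$ at $y$. Thus $\Omega$ lies in a supporting ball of radius $\rho$ at each boundary point. For a $C^2$ boundary, $\rho$ is the largest principal radius of curvature, by the rolling theorem of Blaschke (1916). We assume no smoothness and use only (1).

## 3. Solution for Convex Regions

We begin with a strategy for the guard.

**Lemma 1.** *Suppose that $\omega\rho\le v$. A guard of speed $\omega\rho$ defends $\Omega$ by standing where the ray from $x(0)$ through $x(t)$ meets $\partial\Omega$. At $t=0$, the ray is taken along $e(0)$.*

*Proof.* Clearly $g(T)=x(T)$, so we need only bound the guard's speed. Put $z=x-x(0)$, $A=\langle z,e\rangle$ and $B=|z-Ae|$. Then
$$\tfrac{d}{dt}|z|^2=2vA,\qquad \tfrac{d}{dt}B^2=-2A\langle z,\dot e\rangle\le2\omega|A|B .$$
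We have $A>0$ for small $t>0$, and $|z|<2\rho\le2v/\omega$ up to time $T$. As long as $A\ge0$, integration gives
$$B\le\frac{\omega|z|^2}{2v}<|z|\qquad(t>0).$$
Hence $A$ never returns to zero. The direction $d=z/|z|$ therefore satisfies $|\dot d|=vB/|z|^2\le\omega/2$.

Write $g=x(0)+Ld$. The length $L$ is Lipschitz because $\Omega$ is convex. At almost every time, $\langle\dot g,\nu\rangle=0$ for any outer normal $\nu$ at $g$, so $\dot L=-L\langle\dot d,\nu\rangle/\langle d,\nu\rangle$. Since $\dot d\perp d$, this and (1) give
$$|\dot g|\le\frac{L|\dot d|}{\langle d,\nu\rangle}\le2\rho|\dot d|\le\omega\rho.\qquad\square$$

The converse uses paths that nearly graze the boundary.

**Lemma 2.** *If a guard of speed $w<v$ defends $\Omega$, then $\omega\rho\le w$.*

*Proof.* If two paths from one pose exit at points $y_1,y_2$ at times $T_1,T_2$, the guard can reach both from its starting point. Thus
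$$|y_1-y_2|\le w(T_1+T_2).\tag{2}$$
Consider the section of $\Omega$ by a two-dimensional plane that meets it. At almost every point of its boundary curve, the tangent angle has a derivative $\mu\ge0$ with respect to arc length. In tangent coordinates there, the curve is the graph of $\mu s^2/2+o(s^2)$.

Suppose that $\mu=0$. Start the car at $(0,\varepsilon^2)$, parallel to the tangent. A full turn toward the boundary exits after length $O(\varepsilon)$. The straight path exits after a length $L_\varepsilon$ with $L_\varepsilon/\varepsilon\to\infty$. Then (2) gives $w\ge v$, a contradiction.

Hence $\mu>0$. Start at $(0,\varepsilon^3)$ with heading angle $\varepsilon$, and use the constant curvatures $\pm\sigma$, where $0<\sigma<\min\{\mu,\omega/v\}$. The exits occur at $s\sim2\varepsilon/(\mu\mp\sigma)$, so (2) gives $w/v\ge\sigma/\mu$. As $w<v$, we obtain $\mu\ge\omega/w$.

The normal angle $\vartheta$ is monotone along the curve. Consequently, arc length is a Lipschitz function $s(\vartheta)$ with $s'\le\rho_0:=w/\omega$.

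Given $x,y,\nu$ as in (1), choose a plane containing $x$, $y$ and the direction $\nu$. Take $y$ as origin and measure $\vartheta$ from $\nu$. For $|\vartheta|\le\pi$, the support function of the section is
$$\int_0^\vartheta s'(\tau)\sin(\vartheta-\tau)\,d\tau\le\rho_0(1-\cos\vartheta).$$
The section therefore lies in the disc of radius $\rho_0$ about $y-\rho_0\nu$. This proves (1) with $\rho_0$ in place of $\rho$. $\square$

Together the two lemmas give our first result.

**Theorem 3.** *For every bounded open convex $\Omega\subset\mathbb R^n$, $n\ge2$, we have $w^*\ge\min\{v,\omega\rho\}$. If $\omega\rho\le v$, then*
$$w^*=\omega\rho,$$
*and the guard succeeds at this speed. In particular, $w^*<v$ if and only if $\omega\rho<v$.*

## 4. Solution for a Circular Region

Now let $\Omega$ be a planar disc of radius $\rho$, and put
$$\lambda=\frac{\omega\rho}{v},\qquad W=\frac wv,\qquad k=\frac W\lambda,\qquad W^*=\frac{w^*}v .$$
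By Theorem 3, it remains to treat $\lambda>1$ and $W>1$.

### 4.1 Structure of the Game

Measure time in units of $\rho/w$ and length in units of $v\rho/w$. The disc then has radius $W$, and the car has speed $1$ and turning radius $k<W$. The guard's polar angle $\chi$ satisfies $|\dot\chi|\le1$.

Let $(r,\phi)$ be the car's polar coordinates and $\theta$ its heading. Angles are real numbers, continued along paths. Put $\psi=\theta-\phi$, and call $(a,b)=(r\cos\psi,r\sin\psi)$ the *state*. With control $u\in[-1,1]$, positive for left turns,
$$\dot\theta=\frac uk,\quad\dot a=1-\frac{ub}k,\quad\dot b=\frac{ua}k,\quad r\dot r=a,\quad\dot\phi=\frac b{r^2}.$$
Reflection reverses the signs of $\theta,\phi,\chi,b,u$. At exit we have $a\ge0$, and we take $\psi=\arcsin(b/W)$.

Define $f(\gamma)=\gamma-\sin\gamma$ and, for $r\ge1$,
$$\Lambda(r)=\sqrt{r^2-1}-\arccos\frac1r,\qquad K(r)=\Lambda(r)+\frac\pi2=\max_{|\xi|\le\pi/2}(\xi+r\cos\xi).$$
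The classical ratio $W_\infty$ solves $\Lambda(W_\infty)=\pi$. The classical solution rests on the inequality
$$\frac d{dt}\big(\phi+K(r)\big)=\frac{b+a\sqrt{r^2-1}}{r^2}\le1\qquad(r\ge1),\tag{3}$$
which follows from the Cauchy–Schwarz inequality.

A full left turn through an angle $\gamma$ rotates the state about $(0,k)$ to
$$a_\gamma=a\cos\gamma+(k-b)\sin\gamma,\qquad b_\gamma=k+a\sin\gamma-(k-b)\cos\gamma .$$
It preserves $c=\sqrt{a^2+(k-b)^2}$. Put
$$H(\gamma;a,b)=(1-k)\gamma+a_\gamma=\gamma-kf(\gamma)+r\cos(\psi+\gamma).$$
Its derivative in $\gamma$ is $H'=1-b_\gamma$. For fixed $\gamma$, direct differentiation gives
$$\frac d{dt}(\theta+H)=\cos\gamma+u(1-\cos\gamma)+\frac ukH'.\tag{4}$$
This is at most $1$ wherever $H'=0$.

A *left dash* is a full left turn through some $\gamma\ge0$, followed by a straight line. If $\gamma$ denotes the angle still to be turned, then (4) shows that $\theta+H-t$ is constant along the dash. Right dashes are the mirror images.

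We shall twice need the inequality
$$\alpha+\sin\delta+S\cos(\alpha+\delta)\le K(S)\qquad\big(|\alpha|\le\tfrac\pi2,\ 0\le\delta\le\tfrac\pi2,\ S\ge1\big).\tag{5}$$
With $\xi=\alpha+\delta$, its left side is $\xi+S\cos\xi-f(\delta)$, which settles the case $\xi\le\pi/2$. Otherwise $\delta\ge\xi-\pi/2$, and the left side is at most $\pi/2+(S-1)\cos\xi\le\pi/2$.

Several functions below are continuous selections from finitely many locally Lipschitz functions. Along a path, the derivative of such a selection agrees almost everywhere with that of the selected function. We may therefore check differential inequalities one piece at a time.

The next two lemmas supply one tool for each player.

**Lemma 4.** *Let $p\le\zeta\le q$ be continuous functions of time, with $p-t$ nonincreasing and $q+t$ nondecreasing. A guard that starts in $[p,q]$ and chases $\zeta$ at full speed stays in $[p,q]$.*

*Proof.* Chasing means $\dot\chi\in\operatorname{Sgn}(\zeta-\chi)$, where $\operatorname{Sgn}0=[-1,1]$. A solution exists because the right side is bounded and upper semicontinuous with compact convex values (Filippov, 1988). The distance between two solutions cannot increase, so the solution is unique and nonanticipative.

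On any interval where $\chi<p$, we have $\dot\chi=1$, so $p-\chi$ cannot increase. Hence $p-\chi$ never becomes positive. The same argument applies to $\chi-q$. $\square$

We may add multiples of $2\pi$ to $\chi$. So when $q-p\ge2\pi$, the guard can begin using Lemma 4 *from any position*.

**Lemma 5.** *Let $\mathcal A$ be a set of states symmetric in $b$, let $G:\mathcal A\to\mathbb R$ be uniformly Lipschitz along paths in $\mathcal A$, and let $\eta>0$. Assume that:*

*a) each state in $\mathcal A$ is assigned a left dash that stays in $\mathcal A$, along which $\theta+G-t$ never falls below its initial value;*

*b) $G(a,b)+G(a,-b)\ge2\Lambda(W)-\pi+3\eta$ on $\mathcal A$;*

*c) $\psi+G\le K(W)$ at the exit states in $\mathcal A$.*

*Put*
$$\ell=\theta-G(a,-b)+K(W),\qquad h=\theta+G(a,b)-K(W)+2\pi .$$
*Suppose that at some time the state is in $\mathcal A$ and $\ell+\eta\le\chi\le h-\eta$. Then the car can switch between the assigned dashes and their mirror images so that, if it reaches the boundary, the guard is not there.*

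*Proof.* By b), the margins $\chi-\ell$ and $h-\chi$ always sum to at least $3\eta$. By symmetry, suppose that initially $\chi-\ell\ge3\eta/2$.

The car follows its left dash until $\chi-\ell=\eta$. By a), $h-\chi\ge\eta$ throughout. At the switch $h-\chi\ge2\eta$, and the car follows a right dash until $h-\chi=\eta$. It then continues alternately.

The durations of completed stages are bounded below. The construction therefore defines a path, stage by stage, against any guard strategy. At exit, c) gives $\phi\le\ell<\chi<h\le\phi+2\pi$. $\square$

### 4.2 Guards with $w\ge\omega\rho$

In this subsection $k\ge1$. Put $\kappa=k-1$ and
$$F(a,b)=\max_{\gamma\ge0}H(\gamma;a,b),\qquad\Gamma(S,k)=F(0,S)=\max_{\gamma\ge0}\big[-\kappa\gamma-(S-k)\sin\gamma\big].$$
The maxima exist because $H(\gamma+2\pi)\le H(\gamma)$, and clearly $F\le c$. Also,
$$F=H(\gamma)\quad\text{if } b\le1,\ \ 0\le\gamma<2\pi,\ \ b_\gamma=1,\ \ a_\gamma\ge0.\tag{6}$$
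Indeed, $H'=1-b_\gamma$ shows that $H$ rises up to this angle, and over the next period first falls and then rises.

Fix a radius $S>k$. For $r\le S$, let $b_e=b+(S^2-r^2)/(2k)$. When $b_e\le1$, put $a_e=\sqrt{S^2-b_e^2}$. The states $(a,b)$ and $(a_e,b_e)$ then lie on the lower half of one circle about $(0,k)$, and $|a|\le a_e$. A left turn through some $\gamma_e\in[0,\pi]$ takes the first to the second. Define
$$\Phi_S(a,b)=\begin{cases}\max\{F,\ K(r)-\psi\}-K(S),&b\ge1,\ \ \psi\in(0,\pi),\\ F-K(S),&b\le1\le b_e,\\ -\kappa\gamma_e-\arcsin(b_e/S),&b_e\le1.\end{cases}$$

**Lemma 6.** *Let $1\le k\le2$ and $S>k$. Then $\Phi_S$ is continuous on $\{r\le S\}$, and:*

*a) $\theta+\Phi_S-t$ is nonincreasing along every path until it first reaches $r=S$;*

*b) $\Phi_S+\arcsin(b/S)\ge0$ when $r=S$ and $a\ge0$;*

*c) $\Phi_S+\arcsin(b/S)\le\max\{0,\Gamma(S,k)-\Lambda(S)\}$ everywhere.*

*Proof.* The last two formulas agree on $b_e=1$ by (6). On $b=1$ with $a\ge0$, we have $F=a=K(r)-\psi$. On $b=1$ with $a<0$, equation (6) and $\kappa\le1$ give
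$$F=|a|-2\kappa\arctan(|a|/\kappa)\ge|a|-2\arctan|a|=K(r)-\psi,$$
where the term containing $\kappa$ is zero if $\kappa=0$. This proves continuity.

For b), use the first formula if $b\ge1$. Otherwise use the third, with $\gamma_e=0$.

For a), the piece $K(r)-\psi$ is covered by (3). Wherever the piece $F$ is selected, its maximizer satisfies $H'=0$. The only possible exception is the maximizer $\gamma=0$ with $b>1$. In that case $F=r\cos\psi<K(r)-\psi$, so $F$ is not selected. Freezing the maximizer gives a function that touches $\theta+F$ from below, so (4) bounds the derivative of $\theta+F$ by $1$.

For the third piece, differentiate the two expressions for $b_e$ with respect to $a$:
$$-a/k=\sin\gamma_e+a_e\,\partial_a\gamma_e .$$
Since $a=a_e\cos\gamma_e+(b_e-k)\sin\gamma_e$, it follows that
$$\partial_a\Phi_S=\frac{a+\kappa\sin\gamma_e}{a_e}=\cos\gamma_e-\frac{1-b_e}{a_e}\sin\gamma_e\le1 .$$
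The derivative of $\theta+\Phi_S$ is affine in $u$. It equals $1$ at $u=1$ and $\partial_a\Phi_S$ at $u=0$, so it is at most $1$ for all $u\le1$.

For c), write $b=S\sin\alpha$ with $|\alpha|\le\pi/2$. The pieces other than $F$ satisfy the bound, since $\psi\ge\alpha$ in the first case and $b_e\ge b$ in the third. It remains to show that, for all $\gamma\ge0$,
$$\alpha+H(\gamma)\le\tfrac\pi2+\max\{\Lambda(S),\Gamma(S,k)\}.\tag{7}$$
Let $\delta=\arcsin(\sin\gamma)$. As $|a|\le S\cos\alpha$,
$$\alpha+H(\gamma)\le\alpha+S\cos(\alpha+\delta)+k\sin\delta-\kappa\gamma .$$
If $\delta\ge0$, then $k\sin\delta-\kappa\gamma\le\sin\delta$, and (5) gives (7).

If $\delta=-\sigma<0$, then $\gamma\ge\pi+\sigma$. With $\xi=\alpha-\sigma\in[-\pi,\pi/2-\sigma]$, we get
$$\alpha+H(\gamma)\le\xi+S\cos\xi+\beta(\sigma),\qquad\beta(\sigma)=\sigma-k\sin\sigma-\kappa(\pi+\sigma).$$
Let $\sigma_1=\arccos(1/S)$. For $\sigma\ge\sigma_1$, the right side is largest at $\xi=\pi/2-\sigma$. There it equals
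$$\tfrac\pi2+H(\pi+\sigma;0,S)\le\tfrac\pi2+\Gamma(S,k).$$
For $\sigma\le\sigma_1$, it is at most $K(S)+\beta(\sigma)$. This is convex in $\sigma$, is at most $K(S)$ at $0$, and is at most $\pi/2+\Gamma(S,k)$ at $\sigma_1$. This proves (7). $\square$

Lemma 6 yields two different defenses.

**Lemma 7.** *Let $1\le k<W$. The guard defends the disc if either*

*a) $\Gamma(W,k)=\Lambda(W)$, or*

*b) $\Gamma(W,k)\ge\Lambda(W)$ and $\Lambda(W)+(\frac\pi2-1)k=\pi$.*

*Proof.* In both cases $\Gamma(W,k)>0$, so its maximizer exceeds $\pi$. Hence $\Lambda(W)\le W-k-\kappa\pi$. Since $W-\Lambda(W)$ increases to $\pi/2$, we obtain
$$\kappa<\frac{\pi/2-1}{1+\pi}<0.14.$$

*Case a).* The guard starts at $\zeta$ and applies Lemma 4 with
$$p=\theta+\Phi_W(a,b),\qquad\zeta=\theta-\arcsin(b/W),\qquad q=\theta-\Phi_W(a,-b).$$
The hypotheses follow from Lemma 6 and reflection. At exit, $p=q=\phi$.

*Case b).* Here $\Lambda(W)>2\ge\Gamma(3,k)$, and $W>3$. Put $\Delta=\Lambda(W)-\Lambda(3)$. The guard alternates between two modes. It starts in the inner mode if $r<3$ and in the outer mode otherwise, placed at the point that it is to chase.

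In the *inner mode*, it applies Lemma 4 with
$$p=\theta+\Phi_3(a,b)-\Delta,\qquad\zeta=\theta-\arcsin(b/3),\qquad q=\theta-\Phi_3(a,-b)+\Delta .$$
Lemma 6 again supplies the hypotheses. The mode ends when $r=3$, and then $|\chi-\phi|\le\Delta$.

In the *outer mode*, the guard chases $\phi$ until $r=1$. By Lemma 4, inequality (3), and $|\dot\phi|\le1$, it maintains both
$$|\chi-\phi|\le\Lambda(W)-\Lambda(r)\qquad\text{and}\qquad|\chi-\phi|\le\Delta .$$
It therefore meets any exit.

We must show that the inner mode can resume after $r$ falls to $1$, at which time $a\le0$. For $r\le1$, the inner bounds are
$$p=\theta+F(a,b)-K(W),\qquad q=\theta-F(a,-b)+K(W).$$

If $a<-\kappa$, the guard waits until $a=-\kappa$, and meanwhile $r\le1$. Then (6), with $\gamma=\pi/2$, gives $F(a,\pm b)=k\mp b-\kappa\pi/2$. Thus $q-p=2\Lambda(W)+(\pi-2)k=2\pi$, and the inner mode can resume from any position.

If $-\kappa\le a\le0$, assume by symmetry that $b>0$. Then $b>0.99$, $c<0.3$ and $\pi/2\le\psi<1.72$. Using $F\le c$ at $(a,b)$ and at its mirror image, we find that $F(a,b)+\psi$ and $F(a,-b)-\psi$ are both less than $3<K(3)$. Hence $p\le\phi-\Delta$ and $q\ge\phi+\Delta$, and the inner mode resumes at once.

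Each cycle crosses the annulus $1\le r\le3$, so switches do not accumulate. $\square$

The next lemma shows that these defenses are sharp. Starting near the boundary to fix the guard's position is an idea from Abel et al. (2020).

**Lemma 8.** *Let $1<k<W$. If $\Gamma(W,k)>\Lambda(W)$ and $\Lambda(W)+(\frac\pi2-1)k<\pi$, then no strategy defends the disc.*

*Proof.* We first show that the car escapes if, at some time before exit,
$$\chi\equiv\theta-b+\pi\pmod{2\pi}.\tag{8}$$
Apply Lemma 5 to the set of all states, with $G=\max_{0\le\gamma\le\pi/2}H(\gamma)$. Assign to each state a maximizing dash. Condition a) holds because $\theta+H-t$ is constant along a dash. Condition c) follows from (5), since $\gamma-kf(\gamma)\le\sin\gamma$.

Define $\eta>0$ by $\tfrac32\eta=\pi-\Lambda(W)-(\frac\pi2-1)k$. From $G\ge H(\pi/2)=k-b-\kappa\pi/2$, we get
$$\ell+\tfrac32\eta\le\theta-b+\pi\le h-\tfrac32\eta .$$
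This gives b) and the required starting position.

The car does reach the boundary. During a left turn with remaining angle $\gamma\in(0,\pi/2]$, we have $H'(\gamma)\ge0$. Indeed, this holds at a positive maximizer, and $H'(\gamma)=1-b_\gamma$ is constant during the turn. Thus
$$(k-b)\cos\gamma\ge\kappa+a\sin\gamma .$$
If $a\ge-\kappa/2$, it follows that $\dot a=(k-b)/k\ge\kappa/(2k)$. The same bound holds on right turns and straight lines. Since $\frac d{dt}r^2=2a$, the inequality $a<-\kappa/2$ cannot persist. Afterwards $a$ grows at a fixed positive rate, which forces exit.

Now suppose that some strategy defends the disc. Start the car at $r=W-\varepsilon$, $\phi=0$, $\theta=\pi/2$. A full right turn exits after time $o(1)$ as $\varepsilon\to0$, so we may take $\chi(0)=o(1)$.

Let the car instead follow the left dash that attains $F(0,W-\varepsilon)$. For small $\varepsilon$ its angle is positive, so its straight part has $b=1$. Its circular part stays in $r\le W-\varepsilon$. Constancy of $\theta+H-t$ gives the exit angle
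$$\phi_T:=\theta(T)-\arcsin(1/W)=T+F(0,W-\varepsilon)-\Lambda(W).$$
For small $\varepsilon$, this exceeds $T+\chi(0)\ge\chi(T)$. As the guard meets the car, $\chi(T)\le\phi_T-2\pi$.

Hence $\theta-b-\chi$ exceeds $\pi$ at time $T$. It is less than $\pi$ at time $0$, so (8) holds in between. The car can escape from that moment, a contradiction. $\square$

### 4.3 Guards with $w<\omega\rho$

In this subsection $k<1$. Put $m=1-k$ and
$$\Xi(k)=\frac{\pi k}2+(1-k)\arctan\sqrt k-\sqrt k .$$
For $a\ge0$, $b\le1$ and $c\ge m$, the first left-turn angle with $b_\gamma=1$ is
$$\gamma_L=\arcsin\frac mc-\arcsin\frac{b-k}c\in[0,\pi].$$
Define
$$G(a,b)=H(\gamma_L)=m\gamma_L+\sqrt{c^2-m^2},\qquad\Sigma(a,b)=G(a,b)+G(a,-b),$$
and write $\gamma_R(a,b)=\gamma_L(a,-b)$. Since $H'(\gamma_L)=0$, we have $\nabla G=(\cos\gamma_L,-\sin\gamma_L)$ where $c>m$.

Suppose also that $r\ge1$. Take $|\psi|\le\pi/2$ and put $\gamma_0=\arcsin(1/r)-\psi\in[0,\pi]$. On $[0,\gamma_0]$,
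$$H''=-k\sin\gamma-r\cos(\psi+\gamma)\le0,$$
while $H'(0)\ge0\ge H'(\gamma_0)$. Therefore $\gamma_L\le\gamma_0$ and $G=\max_{[0,\gamma_0]}H$. It follows that
$$\max\{0,\ K(r)-kf(\gamma_0)\}\le\psi+G\le K(r).\tag{9}$$
The two lower bounds come from $\gamma=\max\{0,-\psi\}$ and $\gamma=\gamma_0$. Note also that the derivative in (3) equals $\cos\gamma_0$.

**Lemma 9.** *If $k<1<W$ and $\Lambda(W)+\Xi(k)<\pi$, then no strategy defends the disc.*

*Proof.* We apply Lemma 5 on $\mathcal A=\{a>0,\ |b|\le1,\ r\ge1\}$, with the dashes of angle $\gamma_L$. On $\mathcal A$ we have $c^2-m^2=r^2-1+2k(1-b)>0$, so these dashes stay in $\mathcal A$. They satisfy a), and (9) gives c).

For b), note that $\gamma_L+\gamma_R\le2\arcsin(1/r)\le\pi$. Thus $\partial_a\Sigma=\cos\gamma_L+\cos\gamma_R\ge0$, and it suffices to consider $r=1$.

On that circle $\gamma_L$ is nonincreasing in $\psi$, because at $\gamma_L$ we have $\partial_\psi H'=-\cos(\psi+\gamma_L)\le0$ and $H''=-\sqrt{c^2-m^2}<0$. Also $\partial_\psi G=-m-k\cos\gamma_L$. For $\psi\ge0$ we conclude that
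$$\partial_\psi\Sigma=k(\cos\gamma_R-\cos\gamma_L)\le0.$$
Consequently $\Sigma\ge\Sigma(0,1)=\pi-2\Xi(k)>2\Lambda(W)-\pi$, which is b) for some $\eta>0$.

The car begins by circling the center counterclockwise at a radius $r_0\in(k,1)$ with $\sqrt{1-r_0^2}\le\eta/2$. A straight run of length $\sqrt{1-r_0^2}$ would bring it into $\mathcal A$. While it circles, $\theta-\chi\to\infty$. It can therefore leave the circle when $\chi$ equals, modulo $2\pi$, the midpoint of the interval $[\ell,h]$ that it will have on arrival. The guard moves at most $\eta/2$ during the run, so Lemma 5 applies.

Finally, $r$ increases strictly in $\mathcal A$ and $a^2\ge r^2-1$, so the car exits. $\square$

**Lemma 10.** *If $k<1$ and $\Lambda(W)+(\frac\pi2-1)k>\pi$, then the guard defends the disc.*

*Proof.* The hypothesis gives $K(W)>\pi+1$ and $W>4$. Let $\varrho$ be the distance from $(a,b)$ to the segment $\{0\}\times[-k,k]$, and put
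$$\mathcal D=\{r>1\}\cup\{a>0,\ \varrho>m\}.$$
On $\mathcal D$ we have $c>m$. Define
$$\Psi_0=\begin{cases}\arcsin(b/r)+G(|a|,b),&b\le1,\\K(r),&b\ge1,\end{cases}\qquad C(r)=K(r)-kf\Big(\frac{W-r}k\Big).$$
The two formulas for $\Psi_0$ agree on $b=1$. Let $\Psi=\Psi_0$ for $r\le1$, and $\Psi=\max\{\Psi_0,C\}$ for $r\ge1$. This is continuous by (9), since $C(1)\le\pi/2-(W-1)+k<0$.

We claim that $\phi+\Psi-t$ is nonincreasing in $\mathcal D$. For the piece $\Psi_0$, this follows from (3) if $b\ge1$, and from (4) if $b\le1$ and $a\ge0$.

If $b\le1$ and $a<0$, compare with the state $(|a|,b)$ under the control $-u$. The derivative of $\phi+\Psi_0$ at $(a,b)$ is smaller by
$$2\,\partial_a\Psi_0(|a|,b)=2(\cos\gamma_L-b/r^2)\ge2(\cos\gamma_0-b/r^2)\ge0 .$$

For the piece $C$, the derivative is that in (3) plus $\big(1-\cos\frac{W-r}k\big)\dot r$. This is at most $1$ if $a\le0$. If $a>0$, $r<W$ and $C$ is selected, then $b<1$, and (9) gives $(W-r)/k\le\gamma_0$. The derivative is then at most $\cos\gamma_0+(1-\cos\gamma_0)=1$. This proves the claim.

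Put
$$p=\phi+\Psi(a,b)-K(W),\qquad q=\phi-\Psi(a,-b)+K(W).$$
We have $p\le q$. For $r\ge1$ this follows from $\Psi\le K(r)$. For $r<1$ it follows from $G\le m\pi+2\sqrt k<\pi+1$. At exit, $p=q=\phi$.

Next, $\Sigma\le m\pi+2k$ on the curve $\{a\ge0,\ \varrho=m\}$. On its straight part, $a=m$ and $\gamma_L=\gamma_R=\pi/2$, so equality holds. Its upper quarter circle is traced by a left turn from $(m,k)$. There $a\le m$ implies $\gamma_R\ge\pi/2$, so (4) gives $\dot\Sigma=2\cos\gamma_R\le0$. The lower quarter circle is symmetric.

On this curve, therefore, $2K(W)-\Sigma\ge2\Lambda(W)+(\pi-2)k>2\pi$. By continuity, $q-p\ge2\pi$ on $\mathcal E=\{a\ge0,\ \varrho=m+\varepsilon\}$ for some small $\varepsilon>0$.

The guard chases $(p+q)/2$ until the state leaves $\mathcal D$. It then waits until the state reaches $\mathcal E$, where Lemma 4 can be restarted. Initially it stands at $(p+q)/2$ if the state is in $\mathcal D$, and waits otherwise.

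During a wait, $r$ can increase only where $a>0$ and $\varrho<m+\varepsilon$, so $r\le1+\varepsilon<W$. The compact set $\mathcal E$ lies in the open set $\mathcal D$, so switches do not accumulate. Every exit is therefore met. $\square$

For small $k$, a different defense matches Lemma 9 to first order.

**Lemma 11.** *There are absolute constants $k_0,C_0>0$ such that the guard defends the disc whenever $4\le W\le5$, $k\le k_0$ and*
$$M:=2\Lambda(W)+\pi k-C_0k^{6/5}>2\pi .$$

*Proof.* Let $\varepsilon=k^{2/5}$. For $r\ge1/2$, define
$$\xi(r)=\arcsin\min\{1/r,\cos\varepsilon\},\qquad y=1/r-\sin\xi\ge0,\qquad\gamma=|\xi-\arcsin(b/r)|,$$
$$D(a,b)=\int_r^W\cos\xi(s)\,ds+(1-2\varepsilon)\,kf(\gamma)\min\{1,W-r\}.$$
Put $p=\phi-D(a,b)$ and $q=\phi+D(a,-b)$. Then $p\le\phi\le q$, with equality at exit.

We have $|\dot\gamma|\le1/k+2+1/\sin\varepsilon$ and $f(\gamma)\le\pi(1-\cos\gamma)$. For small $k$, the second term of $D$ thus changes at rate at most $(1-\varepsilon)(1-\cos\gamma)$. The other terms of $\dot p$ sum to at most $\cos\gamma+y$. Hence
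$$\dot p\le1+y-\varepsilon(1-\cos\gamma).$$

Call a state *bad* if $y>\varepsilon(1-\cos\gamma)$ there or at its mirror image. Away from bad states, $\dot p\le1$ and $\dot q\ge-1$. Every state with $r=1/2$ is bad.

At a bad state we have $\xi=\pi/2-\varepsilon$ and $\sec\varepsilon-r\ge y/2$. By symmetry, we may assume that $\gamma\le\pi\sqrt{y/(2\varepsilon)}$. The corresponding angle at the mirror state is at least $\pi-2\varepsilon-\gamma$. Since $f(\pi)=\pi$ and $f'\le2$,
$$q-p\ge2\Lambda(W)-2(\tan\varepsilon-\varepsilon)+y\sin\varepsilon+\pi k-O(k\varepsilon)-2\pi k\sqrt{y/(2\varepsilon)} .$$
Minimizing over $y\ge0$ gives
$$q-p\ge2\Lambda(W)+\pi k-O(\varepsilon^3+k\varepsilon+k^2/\varepsilon^2).$$
For a suitable $C_0$, we therefore have $q-p\ge M$ at every bad state.

The guard chases $\phi$ until $q-p$ reaches $M$. It then waits until $r\ge1/2$ and $q-p=2\pi$, and restarts Lemma 4. Initially it stands at $\phi$ if $r\ge1/2$ and $q-p\le2\pi$, and waits otherwise. Switches do not accumulate because $M>2\pi$. No exit occurs during a wait, because $q-p=0$ at $r=W$. $\square$

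### 4.4 Main Result

Let $\lambda_1=4.016\ldots$ solve $\Lambda(\lambda_1)=1+\pi/2$. For $\lambda>1$, define $W_1>\lambda$ and $W_2>1$ by
$$\Gamma(W_1,W_1/\lambda)=\Lambda(W_1),\qquad\Lambda(W_2)+\Big(\frac\pi2-1\Big)\frac{W_2}\lambda=\pi.\tag{10}$$
Evaluating the maximum, the first equation reads, with $k=W_1/\lambda$,
$$\sqrt{(W_1-k)^2-(k-1)^2}-(k-1)\Big(\pi+\arccos\frac{k-1}{W_1-k}\Big)=\Lambda(W_1).$$
For $\lambda\ge\lambda_1$, define $W_3\in[\lambda_1,\lambda]$ by
$$\Lambda(W_3)+\Xi(W_3/\lambda)=\pi.\tag{11}$$

**Theorem 12.** *Equations (10) and (11) have unique solutions. For a planar disc, the critical speed ratio $W^*=w^*/v$ satisfies:*

*a) $W^*=\lambda$ for $0<\lambda\le1$;*

*b) $W^*=\min\{W_1,W_2\}$ for $1<\lambda\le\lambda_1$;*

*c) $W_3\le W^*\le W_2<1.04\,W_3$ for $\lambda>\lambda_1$.*

*In cases a) and b), the guard succeeds at the critical speed. Moreover, as $\lambda\to\infty$,*
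$$W^*=W_\infty-\frac{\pi W_\infty^2}{2\sqrt{W_\infty^2-1}}\,\frac1\lambda+O(\lambda^{-6/5}).\tag{12}$$

*Proof.* We first check the definitions. For $W\ge\lambda>1$,
$$\frac{\Gamma(W,W/\lambda)-\Lambda(W)}W=\max_{0\le\gamma\le2\pi}\Big[\frac{\gamma-\Lambda(W)}W-\frac{f(\gamma)}\lambda-\sin\gamma\Big].$$
This decreases strictly, because $\Lambda(W)/W$ increases strictly. It is positive at $W=\lambda$, since $\lambda-1>\Lambda(\lambda)$, and its limit at infinity is negative. So $W_1$ exists and is unique, and $\Gamma>\Lambda$ on $[\lambda,W_1)$.

The left side of the equation for $W_2$ is strictly increasing, and $W_2-\lambda$ has the sign of $\lambda_1-\lambda$. Finally,
$$\Xi'(k)=\frac\pi2-\arctan\sqrt k-\frac{\sqrt k}{1+k}>0\quad(0<k\le1),\qquad\Xi(1)=\frac\pi2-1 .$$
Thus $W_3$ exists and is unique, and $W_3=W_2=\lambda_1$ when $\lambda=\lambda_1$.

Part a) is Theorem 3.

For b), Lemma 7 gives a defense at $\min\{W_1,W_2\}$. If $\lambda<\lambda_1$, Lemma 8 rules out every $W$ strictly between $\lambda$ and this value, and hence every smaller $W$. If $\lambda=\lambda_1$, Lemma 9 gives the lower bound.

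For c), Lemma 9 rules out $1<W<W_3$, and Lemma 10 gives a defense for $W_2<W<\lambda$. With $s=\sqrt{W_3/\lambda}$,
$$\Lambda(W_2)-\Lambda(W_3)\le\Xi(s^2)-\big(\tfrac\pi2-1\big)s^2=(1-s)\big[(1+s)\arctan s-s\big]\le(1-s)s^2\le\tfrac4{27}.$$
Since $\Lambda'>0.96$ on $[4,\infty)$, we get $W_2-W_3<0.16<0.04\,W_3$.

For (12), combine $W^*\ge W_3$ and $\Xi(k)\le\pi k/2$ with Lemma 11. The result is
$$\Lambda(W^*)+\frac{\pi W^*}{2\lambda}=\pi+O(\lambda^{-6/5}).$$
Expanding $\Lambda$ at $W_\infty$, where $\Lambda'=\sqrt{W_\infty^2-1}/W_\infty$, gives (12). $\square$

**Corollary 13.** *For a planar disc, $w^*=\omega\rho$ exactly when $\lambda\le1$ or $\lambda=\lambda_1$. We have $w^*>\omega\rho$ for $1<\lambda<\lambda_1$, and $w^*<\omega\rho$ for $\lambda>\lambda_1$. For every finite turn rate, $w^*<W_\infty v$.*

*Proof.* Use Theorem 12, the inequalities $W_1>\lambda$ and $W_2<W_\infty$, and the sign of $W_2-\lambda$. $\square$

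## 5. Geometric Interpretation

The guard of Lemma 1 follows the shadow of the car cast by a lamp at the car's starting point. Seen from the lamp, the car's bearing changes at no more than half its maximum turn rate. The shadow moves at most $2\rho$ per radian of bearing, which for a circle is the inscribed angle theorem. The car's speed appears in neither bound.

When $\lambda>1$, the car can loop inside the disc. From a pose tangent to the boundary, it can exit at once or loop around and leave on a straight line. The speed $W_1$ is what the guard needs to cover the first exit and still follow the loop. At this speed, it suffices to chase the boundary point at which the car is aiming, counting whole revolutions.

A faster guard can afford to lose a revolution. Near the center, the car threatens two dashes in opposite directions, each beginning with a quarter turn. At speed $W_2$, the guard positions that answer both threats fill the whole circle, and the guard can start afresh.

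The decisive car paths consist of an arc followed by a line, as do the minimum-time paths of Molloy and Shames (2022). In their problem the line is radial. Here it is tangent to the circle of radius $\rho v/w$, on which the car and the guard have equal angular speeds.

## 6. Illustrative Values

The following rounded values come from Theorem 12 and the scalar equations (10) and (11). No proof depends on them.

| $\lambda=\omega\rho/v$ | $W^*$ | Formula |
|---|---|---|
| 0.5 | 0.5 | $\lambda$ |
| 1 | 1 | $\lambda$ |
| 2 | 2.116 | $W_1$ |
| 3 | 3.218 | $W_1$ |
| 4 | 4.014 | $W_2$ |
| 10 | between 4.246 and 4.349 | $W_3$, $W_2$ |
| $\to\infty$ | 4.603 | $W_\infty$ |

The curves $W_1$ and $W_2$ cross near $\lambda=3.68$. A boat whose turning radius is half the radius of the lake is stopped by a guard with less than half of the classical critical speed.

## 7. Conclusions and Future Work

We have found the critical speed of a boundary guard against a Dubins car for all bounded convex regions with $\omega\rho\le v$, and for discs with $\omega\rho/v\le\lambda_1$. The exact value for discs with $\omega\rho/v>\lambda_1$ remains open, within the bounds of Theorem 12. Also open are regions with flat sides, for which Theorem 3 gives only $w^*\ge v$, and higher-dimensional balls in which the car can loop.
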